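\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ef}{\bar{\epsilon}_f}
\newcommand{\eg}{\bar{\epsilon}_g}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Price Of Determinism: Nearly Sharp Noise Floors For Smooth Strongly Convex Minimization With Bounded Errors And Polynomially Many Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a function can be minimized when its values and gradients carry worst case errors of known sizes $\ef$ and $\eg$. We consider smooth $m$-strongly convex functions of $n$ variables with condition number $\kappa\ge2$. The number $N$ of evaluations is a sufficiently large polynomial in $n$ and in the logarithms of the problem parameters, and $n$ is large compared with $\log N$. Let $A=n\min\{n,\kappa\}$. Up to a factor $O(\log^2N)$, the best attainable optimality gap is $\min\{\eg^2/m,\,A\ef\}$ for deterministic methods and $\min\{\eg^2/m,\,\sqrt{A}\,\ef\}$ for randomized methods. Determinism therefore squares the amplification of function noise. When $\eg^2/m\ge A\ef$, a deterministic method needs $\exp(\Omega(\sqrt n))$ evaluations to match the randomized accuracy. The lower bound applies to every deterministic noise robust quasi-Newton method, including secant penalized BFGS. The upper bound uses a new deterministic variable metric method that minimizes any continuous convex function over a cube to accuracy $O(n^2\ef)$. Finally, for exact values of possibly nonsmooth strongly convex functions, we find the cost of passing below the gradient noise floor, up to logarithms, when the Lipschitz constant is large. Only evaluations are counted throughout.

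\medskip\noindent\textbf{Keywords:} Noise Robust Optimization $\cdot$ Quasi-Newton Methods $\cdot$ Bounded Errors $\cdot$ Oracle Complexity $\cdot$ Randomization
\end{abstract}

\section{Introduction}

Objective functions computed by numerical simulation are rarely exact. Rounding, discretization and truncated inner iterations produce errors that need not be independent or centered, so repeating an evaluation need not reduce them. A standard model assumes only that function errors are at most $\ef$ and gradient errors are at most $\eg$ in norm \cite{survey}. In this model a method can only be guaranteed to reach a neighborhood of the minimizer. We call the optimality gap that defines this neighborhood the \emph{noise floor} of the method.

Several quasi-Newton methods have been designed for this setting. In \cite{xie,shi}, the interval over which gradients are differenced is lengthened. Irwin and Haber \cite{ih} instead penalize the secant condition, which gives secant penalized BFGS (SP-BFGS), and a related relaxation appears in \cite{soft}. For an $m$-strongly convex function $\phi$, the smallest neighborhood in the analysis of \cite{ih} is
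\begin{equation}\label{eq:N1}
\mathcal N_1=\Big\{x \;\Big|\; \phi(x)\le\phi^\star+\frac{\eg^2}{2m}\Big\}.
\end{equation}
Yet in the first experiment of that paper, where the line search sees exact function values, SP-BFGS ends about seven orders of magnitude inside $\mathcal N_1$. Function values can also replace the gradient entirely, and finite differences then give a floor of order $n\kappa\ef$ \cite{bbn,bccs}. These results describe particular methods. They leave open how far inside $\mathcal N_1$ any efficient method can be guaranteed to go, and at what cost.

For randomized methods that use only function values, much is known. Simulated annealing minimizes a convex function to accuracy $O(n\ef)$ in polynomial time \cite{blnr}. Following \cite{sv}, Risteski and Li \cite{rl} proved nearly matching lower bounds for Lipschitz convex functions, and admissible noise levels for smooth functions are studied in \cite{loginov}. For deterministic methods, the sharp results that we know of concern exact values. Building on Nemirovski and Yudin \cite{ny}, Protasov \cite{protasov} showed that roughly $n^2$ exact values suffice, and Kerger \cite{kerger} recently proved a nearly matching lower bound. The quasi-Newton methods above are deterministic. To our knowledge, the dependence of the optimal deterministic noise floor on $n$ and $\kappa$ has not been determined, even without a gradient oracle.

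\subsection{Contributions}

Let $\phi$ be smooth and strongly convex with $\kappa\ge2$, and let the error bounds be known. We prove that, for large $n$ and up to logarithmic factors, the optimal floors with polynomially many evaluations are
\begin{equation}\label{eq:main}
\begin{aligned}
\text{deterministic:}&\quad \min\big\{\eg^2/m,\ n\kappa\,\ef,\ n^2\ef\big\},\\
\text{randomized:}&\quad \min\big\{\eg^2/m,\ \sqrt{n\kappa}\,\ef,\ n\,\ef\big\}.
\end{aligned}
\end{equation}
The second line adapts the work cited above to the present model. Our main results are the first line and the resulting superpolynomial separation between deterministic and randomized methods. The paper proceeds as follows.
\begin{enumerate}
\item In Section~\ref{sec:background}, we define the model and review inscribed ellipsoids.
\item In Section~\ref{sec:cut}, we derive a deterministic cutting plane from noisy function values.
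\item In Section~\ref{sec:alg}, we use it to reach the floor $O(n^2\ef)$ without smoothness or strong convexity, and we collect the other upper bounds in (\ref{eq:main}).
\item In Section~\ref{sec:lower}, we prove the lower bounds in (\ref{eq:main}).
\item In Section~\ref{sec:cost}, we treat exact values of possibly nonsmooth functions with a large Lipschitz constant. For $K$ above an absolute constant, the gap $\eg^2/(mK^2)$ costs $n^2$ evaluations deterministically and $n\min\{n,K^2\}$ with randomization, up to logarithms.
\item Section~\ref{sec:final} lists limitations and open questions.
\end{enumerate}

\section{Mathematical Background}\label{sec:background}

Vector norms are Euclidean, and $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Problem Setup}

An \emph{evaluation} at $x\in\mathbb R^n$ returns a number $f(x)$ and a vector $g(x)$. We work with the three assumptions of \cite{ih}.

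\begin{assumption}[Bounded Gradient Errors]\label{as:g}
$\norm{g(x)-\nabla\phi(x)}\le\eg$ for all $x$.
\end{assumption}
\begin{assumption}[Bounded Function Errors]\label{as:f}
$|f(x)-\phi(x)|\le\ef$ for all $x$.
\end{assumption}
\begin{assumption}[Smoothness And Strong Convexity]\label{as:sc}
$\phi\in C^2$ and $mI\preceq\nabla^2\phi(x)\preceq MI$ for all $x$, where $m>0$ and $\kappa=M/m\ge2$.
\end{assumption}

The errors are otherwise arbitrary measurable functions of $x$. Until Section~\ref{sec:cost}, both $\ef$ and $\eg$ are positive. The minimizer satisfies $\norm{x^\star}\le R$, where $R\ge\eg/m$, and $\phi^\star=\phi(x^\star)$. A method knows $n,m,M,R,\ef,\eg$, makes at most $N$ adaptively chosen evaluations, and returns a point $\hat x$.

Let $\mathcal E_{\rm det}(N)$ be the infimum of those $\varepsilon$ for which some deterministic method guarantees $\phi(\hat x)-\phi^\star\le\varepsilon$ on every admissible triple $(\phi,f,g)$. Define $\mathcal E_{\rm rand}(N)$ in the same way for randomized methods that succeed with probability at least $2/3$ on every triple. We also write
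\[
A(\nu)=\nu\min\{\nu,\kappa\},\qquad
\ell=\log\bigg(2+\frac{nMR^2}{\min\{\ef,\eg^2/m\}}\bigg).
\]
Note that $\ell\ge\log(2+n\kappa)$.

\subsection{Inscribed Ellipsoids}

Let $Q$ be a polytope with nonempty interior, and let $E(Q)$ be the ellipsoid of largest volume inside it. Affine coordinates in which $E(Q)$ is the unit ball are called \emph{John coordinates}. In these coordinates, John's theorem \cite{ball} provides contact points $u_1,\dots,u_J$ and weights $\omega_i>0$ such that
\begin{equation}\label{eq:john}
\norm{u_i}=1,\qquad u_i^Tz\le1\ \ (z\in Q),\qquad \sum_i\omega_iu_i=0,\qquad\sum_i\omega_iu_iu_i^T=I.
\end{equation}
Here $J$ is at most the number of facets of $Q$, and taking traces gives $\sum_i\omega_i=n$. Every $z\in Q$ can thus be written as
\begin{equation}\label{eq:l1}
z=\sum_i\gamma_iu_i,\qquad\gamma_i=\omega_iu_i^Tz,\qquad\sum_i|\gamma_i|\le2n.
\end{equation}
The last bound holds because $\sum_i\gamma_i=0$ and $\gamma_i\le\omega_i$.

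Let $E'(Q)$ be $E(Q)$ shrunk by a factor $4$ about its center. A \emph{cut} replaces $Q$ by its intersection with a closed halfspace whose boundary meets $E'(Q)$. The next lemma is a shallow cut version of the estimate behind the method of inscribed ellipsoids \cite{tke}.

\begin{lemma}[Progress Of Cuts]\label{lem:john}
Each cut multiplies the volume of $E(Q)$ by at most $e^{-1/40}$. Consequently, if $0<\theta\le1$ and $Q_k$ is obtained from $Q_0$ by $k>40n\log(1/\theta)$ cuts, then $Q_k$ contains no set of the form $z+\theta(Q_0-z)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:john}. \end{proof}

From now on, $Q_0=[-R,R]^n$.

\section{Derivation Of A Noise Robust Cut}\label{sec:cut}

Without smoothness, a difference quotient at a prescribed point may say little about the subgradients there. We instead look for a point whose neighbors on a sphere are not much higher than it. Convexity then bounds $\phi$ from below on a wide cone beyond that point. This use of cones goes back to \cite{ny,protasov}. What controls the noise here is that the neighbors lie at a fixed distance, along the contact directions (\ref{eq:john}).

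Work in John coordinates for $Q$, and set
\[
h=\frac1{16n},\qquad F(x)=f(x)-f(0)+\frac{\ef}{h^2}.
\]
For a unit vector $v$, let $b_i=u_i-(u_i^Tv)v$. The \emph{neighbors} of $v$ are the $2J$ unit vectors
\begin{equation}\label{eq:nbr}
v_i^\pm=\sqrt{1-h^2\norm{b_i}^2}\;v\pm hb_i.
\end{equation}
The following procedure is called the \emph{climb}.
\begin{enumerate}
\item Let $v$ be whichever of $\pm u_1$ has the larger value of $f(v/8)$.
\item While some neighbor $v'$ satisfies $F(v'/8)>(1+h^2)F(v/8)$, replace $v$ by the first such $v'$.
\end{enumerate}

\begin{lemma}[The Climb Produces A Cut]\label{lem:climb}
Let $\phi$ be convex on $Q$ with $\sup_Q\phi-\inf_Q\phi\le V$, and let Assumption~\ref{as:f} hold. The climb stops after $O(Jn^2\log(3+V/\ef))$ evaluations. Its final vector $v$ satisfies
\begin{equation}\label{eq:cut}
\phi(z)\ge\phi(0)-802\,n^2\ef\qquad\text{for all }z\in Q\text{ with }v^Tz\ge1/4.
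\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:climb}. \end{proof}

The factor $n^2$ has two sources. By (\ref{eq:l1}), extrapolating from the neighbors to all of $Q$ magnifies errors by a factor of order $n/h$. The curvature of the sphere contributes an error of order $h^2$ before this magnification, which forces $h$ to be of order $1/n$. With coordinate directions in place of the $u_i$, the bound in (\ref{eq:l1}) would be of order $n^{3/2}$, and the same argument would give only $n^3\ef$.

\section{Algorithmic Framework}\label{sec:alg}

\subsection{Minimization Routine}

Repeating the climb gives the following method. Its inputs are $R$, $\ef$ and a bound $V\ge\ef$ on $\max_{Q_0}\phi-\min_{Q_0}\phi$.

\medskip\noindent\textbf{Algorithm 1 (Climb And Cut).}
\begin{enumerate}
\item For $j=0,1,\dots,\lfloor40n\log(V/\ef)\rfloor$:
\begin{enumerate}
\item Compute $E(Q_j)$, its center $x_j$, and contact points satisfying (\ref{eq:john}).
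\item In John coordinates for $Q_j$, run the climb and set $Q_{j+1}=Q_j\cap\{z\mid v^Tz\le1/4\}$.
\end{enumerate}
\item Return the center $x_j$ with the smallest value of $f$.
\end{enumerate}

\begin{theorem}[A Deterministic Floor For All Convex Functions]\label{thm:n2}
Let $\phi$ be continuous and convex on $Q_0$, and let Assumption~\ref{as:f} hold. Algorithm 1 makes $O(n^4\log^3(3+V/\ef))$ function evaluations and returns $\hat x$ with
\[
\phi(\hat x)\le\min_{Q_0}\phi+805\,n^2\ef.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:n2}. \end{proof}

Algorithm 1 is a variable metric method, since each iteration takes place in coordinates adapted to the current polytope. The conditioning of $\phi$ affects its cost only through $\log V$, and does not affect its floor.

\subsection{Cutting With Inexact Gradients}

Most of the remaining upper bounds come from cutting with an approximate gradient. The function values may be too noisy to identify the best iterate, so we average the iterates using an accuracy certificate in the sense of \cite{nor}.

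\begin{lemma}[Floor From Approximate Gradients]\label{lem:grad}
Let $\phi$ be differentiable and $m$-strongly convex. Suppose that at any requested $x\in Q_0$ one can obtain $\hat g$ with $\norm{\hat g-\nabla\phi(x)}\le\sigma$ and $\norm{\hat g}\le G$. Then $O(n\log(2+\sqrt n\,mRG/\sigma^2))$ deterministically chosen requests yield $\hat x$ with $\phi(\hat x)\le\min_{Q_0}\phi+\sigma^2/m$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:grad}. \end{proof}

We apply Lemma~\ref{lem:grad} to the supplied gradient, to finite differences, and to the spherical smoothing estimator of \cite{ny,fkm}. For the randomized bound when $\kappa>n$, we use the following result of \cite{blnr}. Suppose $\phi$ is convex and $L$-Lipschitz on a Euclidean ball of radius $R$, and $|f-\phi|\le\ef$ there. Then simulated annealing returns a point with expected optimality gap $O(n\ef)$. It uses $n^{4.5}$ values of $f$, up to factors polylogarithmic in $n$ and $2+LR/\ef$.

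\begin{theorem}[Attainable Noise Floors]\label{thm:upper}
Under Assumptions~\ref{as:g}--\ref{as:sc},
\begin{align*}
\mathcal E_{\rm det}(N)&\le\min\big\{\eg^2/m,\ 4n\kappa\,\ef,\ 805\,n^2\ef\big\}&&\text{if }N\ge Cn^4\ell^3,\\
\mathcal E_{\rm rand}(N)&\le\min\big\{\eg^2/m,\ C\sqrt{A(n)}\,\ef\big\}&&\text{if }N\ge C(n\ell)^C.
\end{align*}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\section{Optimality Of The Noise Floors}\label{sec:lower}

Each method behind Theorem~\ref{thm:upper} uses either the gradients or the function values. We now show that using both cannot lower the floor by more than logarithmic factors.

\subsection{Lower Bounds}

\begin{theorem}[Unavoidable Noise Floors]\label{thm:lower}
There are absolute constants $c,\nu_0>0$ with the following property. Under Assumptions~\ref{as:g}--\ref{as:sc}, if $N\ge3$ and $\nu=n/\log N\ge\nu_0$, then
\begin{align}
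\mathcal E_{\rm det}(N)&\ge c\min\big\{\eg^2/m,\ A(\nu)\,\ef\big\},\label{eq:lowdet}\\
\mathcal E_{\rm rand}(N)&\ge c\min\big\{\eg^2/m,\ \sqrt{A(\nu)}\,\ef\big\}.\label{eq:lowrand}
\end{align}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Since $A(n)\le A(\nu)\log^2N$, Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a factor $O(\log^2N)$ whenever both apply. This is the precise form of (\ref{eq:main}).

In both proofs, the method is shown a quadratic, while the true function descends along a hidden direction. Against a randomized method, the function must be fixed before the evaluation points are known. As in \cite{rl}, it is tilted over a whole region, and the function error is of first order in the tilt. Against a deterministic method, the evaluation points are known in advance. Each tangent plane can then be tilted about its own point of tangency, and the error is only of second order. This is the origin of the square.

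\subsection{Consequences For Deterministic Methods}

\begin{corollary}[Separation]\label{cor:sep}
Let Assumptions~\ref{as:g}--\ref{as:sc} hold with $n\ge C$ and $\eg^2/m\ge A(n)\ef$. Every deterministic method that guarantees the randomized accuracy of Theorem~\ref{thm:upper} needs at least $\exp(c\sqrt n)$ evaluations.
\end{corollary}
\begin{proof}
We may take $N\ge3$, so $\nu\le n$. If $\nu\ge D\sqrt n$ with $D\ge\max\{1,\nu_0\}$, then $A(\nu)\ge\min\{D^2n,D\sqrt n\,\kappa\}\ge D\sqrt{A(n)}$. For a large absolute constant $D$, this contradicts (\ref{eq:lowdet}). Hence $\log N>\sqrt n/D$.
\end{proof}

For example, take $\kappa=2$, $\eg^2/m=2n\ef$ and $R=\eg/m$. Then $\ell=O(\log n)$, so the randomized cost is polynomial in $n$. The separation is thus present for well conditioned problems. It resembles the classical separation for estimating volumes \cite{bf,dfk}.

SP-BFGS is subject to (\ref{eq:lowdet}) under any deterministic penalty rule and line search, as are the lengthening methods of \cite{xie,shi}. On the hard instance, every observed secant pair satisfies $y_k=\lambda s_k$ with one constant $\lambda>0$. No test, penalty or average of these pairs can reveal that noise is present. If $\eg^2/m\le A(\nu)\ef$, the gap defining $\mathcal N_1$ in (\ref{eq:N1}) is optimal for such methods up to a constant. When the function values are more accurate, finite differences have a nearly optimal deterministic floor for $\kappa\le n$. For larger $\kappa$, adapting the metric replaces $\kappa$ by $n$, and only logarithmic factors remain to be gained.

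\section{The Cost Of Progress With Exact Function Values}\label{sec:cost}

When $\ef=0$ there is no floor, and the question becomes the cost of progress inside $\mathcal N_1$. In this section only, we drop smoothness. The function $\phi$ is $m$-strongly convex on $\mathbb R^n$ and $G$-Lipschitz on $Q_0$, with $G$ known and $\norm{x^\star}\le R$. An evaluation returns $\phi(x)$ and a vector within distance $\eg$ of $\partial\phi(x)$. The target gap is
\[
\varepsilon=\frac{\eg^2}{mK^2},\qquad K\ge1,
\]
and randomized methods must reach it in expectation. Let $\ell'=\log(2+n+n(G+\eg)R/\varepsilon)$.

Protasov's deterministic method \cite{protasov} minimizes a convex function over a convex body to within $\delta$ times its oscillation, for $0<\delta\le1/2$, using $O(n^2\log(n+1)\log(1/\delta))$ exact values. It therefore reaches our target with $O(n^2\ell'\log(n+1))$ evaluations, without looking at the gradients.

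\begin{theorem}[Cost Below The Gradient Noise Floor]\label{thm:cost}
In the setting of this section:
\begin{enumerate}
\item[(a)] A randomized method reaches the target with $O(n\ell'\min\{n,K^2\ell'\})$ evaluations.
\item[(b)] Suppose $n,K\ge C$, $R\ge\eg/m$ and $G\ge4n^2mR$. Then every randomized method needs at least $c\,n\min\{n,K^2\}/\log n$ evaluations, and every deterministic method needs at least $c\,n^2/\log n$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:cost}. \end{proof}

Once the target is a constant factor below the gradient floor, the gradients save a deterministic method at most logarithmic factors in the worst case. For randomized methods, the cost grows gradually from $n$ to $n^2$.

Part (a) combines a control variate with an observation of Marsden, O'Carroll, Sidford and Zhang \cite{marsden}: a cut needs to be accurate only in the direction of the minimizer. Part (b) builds on the hidden affine pieces and product uncertainty sets that Kerger \cite{kerger} used against deterministic methods with values alone.

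\section{Final Remarks}\label{sec:final}

We have determined, up to logarithmic factors, the optimal noise floors for smooth strongly convex minimization with known bounded errors and polynomially many evaluations. Gradient noise affects deterministic and randomized floors equally. Function noise is amplified by $n\min\{n,\kappa\}$ for deterministic methods, and by the square root of this quantity for randomized methods.

These are worst case results, and they do not predict performance under independent random noise. Algorithm 1 assumes exact inscribed ellipsoids, and we have neither bounded its arithmetic cost nor tested it numerically. It remains open whether the floors in (\ref{eq:main}) can be reached with about $n^2$ evaluations, and whether a secant update can reach them. It would also be interesting to remove the factor $\log^2N$, and to decide whether Theorem~\ref{thm:cost}(b) persists for smooth functions.

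\appendix

\section{Proof of Lemma~\ref{lem:john}}\label{app:john}

Use John coordinates for $Q$. The new polytope has nonempty interior and lies in $Q\cap\{z\mid v^Tz\le1/4\}$ for some unit vector $v$. Write an ellipsoid inside it as $\{a+(I+X)z\mid\norm z\le1\}$, where $X$ is symmetric and $I+X\succ0$. Let $r=\norm X_F$. The points $a+(I+X)u_i$ and $a+(I+X)v$ belong to the ellipsoid, so
\[
u_i^Ta+u_i^TXu_i\le0,\qquad v^Ta\le r-3/4.
\]
For $\norm y\le1$, multiply the $i$th inequality by $\omega_i(1+u_i^Ty)\ge0$ and sum. By (\ref{eq:john}) and the Cauchy-Schwarz inequality,
\[
y^Ta+\Tr X\le-\sum_i\omega_i(u_i^Ty)(u_i^TXu_i)\le\norm y\Big(\sum_i\omega_i\norm{Xu_i}^2\Big)^{1/2}=\norm y\,r.
\]
Choosing $y=0$ and $y=-v$ gives $\Tr X\le\min\{0,2r-3/4\}$.

For $-1<s\le r$ we have $\log(1+s)\le s-s^2/(2+2r)$. Applying this to the eigenvalues of $X$ yields
\[
\log\det(I+X)\le\Tr X-\frac{r^2}{2+2r}.
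\]
The right side is at most $-1/4$ if $r\le1/4$, and at most $-1/40$ otherwise. This proves the first claim. The second follows because $z+\theta(Q_0-z)$ contains an ellipsoid with $\theta^n$ times the volume of $E(Q_0)$.

\section{Proof of Lemma~\ref{lem:climb}}\label{app:climb}

Subtract a constant from $\phi$ and $f$ so that $\phi(0)=0$. By convexity, one of $\phi(\pm u_1/8)$ is nonnegative. The starting point therefore has $f\ge-\ef$ and
\[
F\ge\ef/h^2-2\ef\ge\ef/(2h^2)>0.
\]
Each move multiplies $F$ by more than $1+h^2$, and $F\le V+2\ef+\ef/h^2$ on $Q$. Hence there are at most $\log(3+V/\ef)/\log(1+h^2)$ moves. Checking the neighbors of a point costs $2J$ evaluations, which gives the stated count.

Let $x=v/8$ be the final point. Since $f$ increases along the climb,
\begin{equation}\label{eq:xlow}
\phi(x)\ge-2\ef.
\end{equation}
Let $y$ be $x$ or one of the points $v_i^\pm/8$. Then $F(y)\le(1+h^2)F(x)$, which reads $f(y)\le(1+h^2)f(x)-h^2f(0)+\ef$. By Assumption~\ref{as:f},
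\begin{equation}\label{eq:yup}
\phi(y)\le(1+h^2)\phi(x)+(3+2h^2)\ef.
\end{equation}
By convexity, (\ref{eq:yup}) holds on the convex hull of these points.

Now take $z\in Q$ with $\tau=v^Tz\ge1/4$. By (\ref{eq:l1}), $\tau\le2n$ and $\sum_i\gamma_ib_i=z-\tau v$. Let $y_i=v_i^-/8$ if $\gamma_i\ge0$, and $y_i=v_i^+/8$ otherwise. The point
\[
\bar y=x+\sum_i\frac{|\gamma_i|}{2n}(y_i-x)
\]
lies in the convex hull just mentioned. Using (\ref{eq:nbr}) and $h/(16n)=h^2$, we find
\[
\bar y=s_0x-h^2(z-\tau v)\qquad\text{for some }s_0\in[1-h^2,1].
\]
Thus $\bar y+h^2z=sx$, where $s=s_0+8h^2\tau\in[1+h^2,\,1+16nh^2]$.

It follows that $x$ is a convex combination of $\bar y$, $z$ and $0$, with weights $1/s$, $h^2/s$ and $(s-1-h^2)/s$. Hence $s\phi(x)\le\phi(\bar y)+h^2\phi(z)$. Inserting (\ref{eq:yup}) and then (\ref{eq:xlow}) gives
\[
h^2\phi(z)\ge(s-1-h^2)\phi(x)-(3+2h^2)\ef\ge-(32nh^2+3+2h^2)\ef.
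\]
Therefore $\phi(z)\ge-(768n^2+32n+2)\ef$, which proves (\ref{eq:cut}).

\section{Proof of Theorem~\ref{thm:n2}}\label{app:n2}

Let $z^\star$ minimize $\phi$ on $Q_0$, and set $\theta=\ef/V$. By convexity, $\phi\le\phi(z^\star)+\ef$ on $z^\star+\theta(Q_0-z^\star)\subseteq Q_0$. By Lemma~\ref{lem:john}, some iteration $j$ removes a point of this set. Lemma~\ref{lem:climb} then gives $\phi(x_j)\le\phi(z^\star)+\ef+802n^2\ef$. Selecting the center by its noisy value adds at most $2\ef$, which gives the stated accuracy.

There are $k=O(n\log(3+V/\ef))$ iterations, and each has $J\le2n+k$. The evaluation count follows from Lemma~\ref{lem:climb}.

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Set $\delta=\sigma^2/(2m)$ and $\theta=\min\{1,\delta/(2\sqrt nRG)\}$. At the center $x_j$ of $E(Q_j)$, request $\hat g_j$ and cut with $\{z\mid\hat g_j^T(z-x_j)\le0\}$. Stop after $\lfloor40n\log(1/\theta)\rfloor+1$ cuts, or when $\hat g_j=0$. We claim that
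\[
\max_{z\in Q_0}\min_j\ \hat g_j^T(x_j-z)\le\delta.
\]
This is clear if some $\hat g_j$ vanishes. Otherwise, $Q_0$ has diameter $2\sqrt nR$, so for a point $z$ violating the claim the set $z+\theta(Q_0-z)$ would survive every cut. That contradicts Lemma~\ref{lem:john}.

By linear programming duality, one can compute convex weights $\lambda_j$ with $\sum_j\lambda_j\hat g_j^T(x_j-z)\le\delta$ for all $z\in Q_0$. Strong convexity gives
\[
\phi(x_j)-\phi(z)\le\hat g_j^T(x_j-z)+\sigma\norm{x_j-z}-\frac m2\norm{x_j-z}^2\le\hat g_j^T(x_j-z)+\delta.
\]
Averaging shows that $\hat x=\sum_j\lambda_jx_j$ satisfies $\phi(\hat x)\le\phi(z)+2\delta$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The parameters are known, so it suffices to give one method for each term. In every use of Lemma~\ref{lem:grad} below, $\sigma^2/m\ge\min\{\ef,\eg^2/m\}$. Also $\norm{\nabla\phi}\le2\sqrt nMR$ on $Q_0$. These bounds make the number of requests $k=O(n\ell)$.

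\medskip\noindent\emph{Deterministic bounds.} Lemma~\ref{lem:grad} with $\hat g=g$ gives $\eg^2/m$. Forward differences of $f$ with step $s=2\sqrt{\ef/M}$ have error at most $Ms/2+2\ef/s=2\sqrt{M\ef}$ in each coordinate. Thus $\sigma^2=4nM\ef$, which gives $4n\kappa\ef$. Theorem~\ref{thm:n2} with $V=2nMR^2+\ef$ gives $805n^2\ef$.

\medskip\noindent\emph{Randomized bounds.} For $\kappa>n$, apply the quoted result of \cite{blnr} with $L=2MR$, followed by Markov's inequality.

For $\kappa\le n$, define $r$ by $Mr^2=\sqrt{n\kappa}\,\ef\le n\ef$. Let $\phi_r(x)$ be the average of $\phi$ over the ball of radius $r$ about $x$. Then $\phi_r$ is $m$-strongly convex and $\phi\le\phi_r\le\phi+Mr^2/2$. Its gradient is within $Mr\le\sqrt{nM\ef}$ of $\nabla\phi$, so again $k=O(n\ell)$. For $u$ uniform on the unit sphere, $\nabla\phi_r(x)=(n/r)\E[\phi(x+ru)u]$.

Let $g_0$ be the forward difference gradient at $x$. Take $\hat g$ to be the mean of $S$ independent copies of
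\[
g_0+\frac nr\big[f(x+ru)-f(x)-r\,g_0^Tu\big]u.
\]
Since $\E[u]=0$ and $n\E[uu^T]=I$, its expectation is $(n/r)\E[f(x+ru)u]$. This is within $\sqrt n\,\ef/r$ of $\nabla\phi_r(x)$, because $\E|v^Tu|\le1/\sqrt n$ for every unit vector $v$.

The bracket has absolute value at most $Mr^2/2+2r\sqrt{nM\ef}+2\ef\le5n\ef$. By Chebyshev's inequality, $\norm{\hat g-\E\hat g}>\sqrt n\,\ef/r$ has probability at most $25n^3/S$. With $S=75n^3k$, all $k$ requests have error at most $\sigma=2\sqrt n\,\ef/r$ with probability at least $2/3$. Lemma~\ref{lem:grad}, applied to $\phi_r$, then gives
\[
\phi(\hat x)-\phi^\star\le\frac{Mr^2}2+\frac{4n\ef^2}{mr^2}=\frac92\sqrt{n\kappa}\,\ef.
\]

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Common Construction}

Set $\eta^2=10/\nu$, and choose $\nu_0$ so that $\eta\le1/1536$. For $w$ uniform on the unit sphere and any fixed $x$, concentration on the sphere gives
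\begin{equation}\label{eq:conc}
\mathbb P\big(|w^Tx|>\eta\norm x\big)\le2e^{-n\eta^2/2}=2N^{-5}.
\end{equation}
Let $\mu=\min\{(M-m)/4,\ m/\eta^2\}$. Since $\kappa\ge2$,
\begin{equation}\label{eq:mu}
m/4\le\mu\le m/\eta^2,\qquad\frac{\mu}{m\eta^2}\ge\frac{A(\nu)}{100}.
\end{equation}
The method will be shown values and gradients of $q(x)=\frac{\mu+m}2\norm x^2$.

Given a family of affine functions $P_i$ with slopes $p_i$, define
\begin{equation}\label{eq:env}
\psi(x)=\inf_{p\in\mathbb R^n}\sup_i\Big\{P_i(x)+\frac{\norm{p-p_i}^2}{8\mu}\Big\},\qquad\phi(x)=\psi(x)+\frac m2\norm x^2.
\end{equation}
This is the construction used for smooth convex interpolation in \cite{thg}. Substituting $y=x-p/(4\mu)$ shows that
\[
\psi(x)=\inf_y\big\{\psi_0(y)+2\mu\norm{x-y}^2\big\},\qquad\psi_0=\sup_i\Big\{P_i+\frac{\norm{p_i}^2}{8\mu}\Big\}.
\]
In both applications $\psi$ is finite at some point, so it is the Moreau envelope of a closed proper convex function. It is therefore convex with a $4\mu$-Lipschitz gradient. Moreover $\psi\ge P_i$. One gradient step on the nonnegative function $\psi-P_i$ gives
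\begin{equation}\label{eq:gradclose}
\norm{\nabla\psi(x)-p_i}^2\le8\mu\big(\psi(x)-P_i(x)\big).
\end{equation}

The function $\phi$ is $m$-strongly convex with an $M$-Lipschitz gradient. We will arrange that
\begin{equation}\label{eq:half}
|\phi-q|\le\ef/2,\qquad\norm{\nabla\phi-\nabla q}\le\eg/2
\end{equation}
on a closed set $\Gamma$ containing the origin. Convolution with a smooth symmetric probability density of small support makes $\phi$ satisfy Assumption~\ref{as:sc}. It changes $\phi$ and $\nabla\phi$ uniformly by as little as we wish. After this step, let $(f,g)=(q,\nabla q)$ on $\Gamma$ and $(f,g)=(\phi,\nabla\phi)$ elsewhere. Assumptions~\ref{as:g} and~\ref{as:f} hold, and $\norm{x^\star}\le\norm{\nabla\phi(0)}/m\le\eg/m\le R$. It is thus enough to bound the optimality gap before the convolution.

\subsection{Deterministic Methods}

Run the method on $(q,\nabla q)$. Let $\Gamma$ consist of $x_0=0$, the evaluation points $x_1,\dots,x_N$, and the output $x_{N+1}$. Since $(N+2)^2N^{-5}<1$, (\ref{eq:conc}) provides a unit vector $w$ with
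\[
|w^T(x_i-x_j)|\le\eta\norm{x_i-x_j}\qquad\text{for all }i,j.
\]
Set
\[
t=\min\Big\{\frac{\eg}4,\ \frac{\sqrt{\mu\ef/2}}{\eta}\Big\},\qquad\delta=\frac{t^2\eta^2}{\mu}\le\frac{\ef}2.
\]
In (\ref{eq:env}), use the slopes $p_i=\mu x_i-tw$ and the planes
\[
P_i(x)=\frac\mu2\norm{x_i}^2+p_i^T(x-x_i)=\frac\mu2\norm x^2-\frac\mu2\norm{x-x_i}^2-t\,w^T(x-x_i).
\]

We first check (\ref{eq:half}). Using $\psi\ge P_j$, and taking $p=p_j$ in (\ref{eq:env}), we get
\[
0\le\psi(x_j)-\frac\mu2\norm{x_j}^2\le\max_{d\ge0}\Big\{t\eta d-\frac{3\mu}8d^2\Big\}\le\delta.
\]
By (\ref{eq:gradclose}), $\norm{\nabla\psi(x_j)-\mu x_j}\le t+\sqrt8\,\eta t\le2t\le\eg/2$. Hence (\ref{eq:half}) holds, and the method outputs $x_{N+1}$ on this instance. Moreover, $\phi(x_{N+1})\ge0$.

Next let $D=t/(4m)$, and take $p=-tw$ in (\ref{eq:env}). Since $|w^Tx_i|\le\eta\norm{x_i}$,
\begin{align*}
\psi(Dw)&\le-tD+\max_i\Big\{(\mu D+t)\eta\norm{x_i}-\frac{3\mu}8\norm{x_i}^2\Big\}\\
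&\le-tD+\frac{2\eta^2(\mu D+t)^2}{3\mu}\le-tD+\frac43\mu\eta^2D^2+\frac43\delta.
\end{align*}
By (\ref{eq:mu}), $\mu\eta^2\le m$ and $\delta\le4\eta^2t^2/m$. Therefore
\[
\phi^\star\le\phi(Dw)\le-tD+2mD^2+2\delta=-\frac{t^2}{8m}+2\delta\le-\frac{t^2}{16m}.
\]
The gap at the output is at least $t^2/(16m)$. By (\ref{eq:mu}),
\[
\frac{t^2}m\ge\min\Big\{\frac{\eg^2}{16m},\ \frac{A(\nu)\ef}{200}\Big\},
\]
which proves (\ref{eq:lowdet}).

\subsection{Randomized Methods}

For a unit vector $w$, let $\Gamma=\{x\mid|w^Tx|\le\eta\norm x\}$. Run the method on $(q,\nabla q)$. By (\ref{eq:conc}) and averaging over $w$, we can fix $w$ so that all evaluation points and the output lie in $\Gamma$ with probability at least $1-2(N+1)N^{-5}>1/2$. Set
\[
t^2=\min\Big\{\frac{\eg^2}4,\ \frac{\ef\sqrt{m\mu}}{48\eta}\Big\},\qquad\rho=\frac{24t}{\sqrt{m\mu}},\qquad\delta=t\eta\rho\le\frac{\ef}2,
\]
and define
\[
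\chi(u)=\big(1+\norm u^2/\rho^2\big)^{-1/2},\qquad b(u)=t\,\chi(u)\,w^Tu,\qquad H(u)=\frac\mu2\norm u^2-b(u).
\]
Differentiation gives
\begin{align*}
\nabla b&=t\chi\big(I-\chi^2uu^T/\rho^2\big)w,\\
\nabla^2b&=-\frac{t\chi^3}{\rho^2}\big(wu^T+uw^T+(w^Tu)I\big)+\frac{3t\chi^5}{\rho^4}(w^Tu)\,uu^T.
\end{align*}
The matrix $\chi(I-\chi^2uu^T/\rho^2)$ has eigenvalues $\chi$ and $\chi^3$. Hence
\begin{equation}\label{eq:b}
\norm{\nabla b}\le t,\qquad w^T\nabla b\ge t\chi^3\ge t\Big(1-\frac{3\norm u^2}{2\rho^2}\Big),\qquad u^T\nabla b=\chi^2b.
\end{equation}
Also $\norm{\nabla^2b}\le6t\chi^3\norm u/\rho^2\le3t/\rho\le\mu/4$. So $H$ is convex, and its gradient is $(5\mu/4)$-Lipschitz. On $\Gamma$ we have $|b|\le\delta$.

In (\ref{eq:env}), use the tangent planes $P_u$ of $H$ at all $u\in\Gamma$. Convexity and smoothness of $H$ give
\[
P_u(x)+\frac{\norm{\nabla H(x)-\nabla H(u)}^2}{8\mu}\le H(x).
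\]
Thus $\psi\le H$, with equality on $\Gamma$. By (\ref{eq:gradclose}), $\nabla\psi=\nabla H$ on $\Gamma$ as well. This proves (\ref{eq:half}), and shows that $\phi\ge-\delta$ on $\Gamma$.

Let $D=t/(4m)$ and $p=\nabla H(0)$. For $u\in\Gamma$, (\ref{eq:b}) yields
\begin{align*}
P_u(Dw)+\frac{\norm{p-\nabla H(u)}^2}{8\mu}
&\le-tD+\delta+\mu D\eta\norm u-\Big(\frac\mu2-\frac{3tD}{2\rho^2}-\frac{25\mu}{128}\Big)\norm u^2\\
&\le-tD+\delta+\mu\eta^2D^2.
\end{align*}
Here we used $3tD/(2\rho^2)=\mu/1536$, so that the coefficient in parentheses is at least $\mu/4$. It follows that $\phi^\star\le-tD+2mD^2+\delta=-t^2/(8m)+\delta$.

Since $\delta\le48\eta t^2/m\le t^2/(32m)$, every point of $\Gamma$ has gap at least $t^2/(16m)$. With probability greater than $1/2$, the run on this instance coincides with the run on $q$ and ends in $\Gamma$. Finally, (\ref{eq:mu}) gives
\[
\frac{t^2}m\ge\min\Big\{\frac{\eg^2}{4m},\ \frac{\sqrt{A(\nu)}\,\ef}{480}\Big\},
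\]
which proves (\ref{eq:lowrand}).

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

\subsection{Upper Bound}

Start from $Q=Q_0$. At each iteration, draw $X$ uniformly from $E'(Q)$ and evaluate there. Almost surely $\phi$ is differentiable at $X$, and $e=\nabla\phi(X)-g(X)$ has norm at most $\eg$. Draw independent uniform sign vectors $\zeta_1,\dots,\zeta_S\in\{\pm1\}^n$, and set
\[
D_j=\frac{\phi(X+s\zeta_j)-\phi(X)}s,\qquad\hat g=g(X)+\frac1S\sum_j\big(D_j-g(X)^T\zeta_j\big)\zeta_j.
\]
The step $s>0$ is small enough to keep all these points in $Q$, so $\norm{\hat g}\le3n(G+\eg)$. Cut with $\{z\mid\hat g^T(z-X)\le0\}$, or stop if $\hat g=0$. At the end, return the sampled $X$ with the smallest value.

Let $d=x^\star-X$ and $\delta\in(0,1/2]$. If the $D_j$ were exact directional derivatives, we would have
\[
d^T\big(\hat g-\nabla\phi(X)\big)=\frac1S\sum_j(d^T\zeta_j)(e^T\zeta_j)-d^Te.
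\]
Given $X$, the summands have mean $d^Te$ and subexponential norm at most $C\norm d\eg$. By Bernstein's inequality, with $S=\lceil CK^2\log(1/\delta)\rceil$ this error is at most $\eg\norm d/K\le\frac m2\norm d^2+\varepsilon/2$, except with probability $\delta$. If this $S$ exceeds $n$, use instead the $n$ coordinate vectors scaled by $\sqrt n$. The error then vanishes.

We handle the differencing errors as in \cite{lsv}. For fixed $\zeta_j$, convexity gives, almost surely,
\[
0\le D_j-\nabla\phi(X)^T\zeta_j\le\big(\nabla\phi(X+s\zeta_j)-\nabla\phi(X)\big)^T\zeta_j.
\]
The mean of the right side is at most $2G\sqrt n$ times the total variation distance between the laws of $X$ and $X+s\zeta_j$. This distance does not depend on $\phi$ and tends to zero with $s$. The method can therefore choose $s$ so that these errors change $d^T\hat g$ by at most $\varepsilon/4$, except with probability $\delta$.

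Suppose no exceptional event occurs and every sampled $X$ has gap greater than $\varepsilon$. Strong convexity then gives $\hat g^T(x^\star-X)\le-\varepsilon/4$ at every iteration. So $x^\star+\theta(Q_0-x^\star)$ survives all cuts, where $\theta=\min\{1,\varepsilon/(24n^{3/2}(G+\eg)R)\}$. Lemma~\ref{lem:john} rules this out after $k=O(n\ell')$ iterations.

Take $\delta=\min\{1/2,\varepsilon/(4k\sqrt nGR)\}$, so that $\log(1/\delta)=O(\ell')$. The gap never exceeds $2\sqrt nGR$, so its expectation is at most $2\varepsilon$. Running the method with $2K$ in place of $K$ proves (a).

\subsection{Lower Bounds}

\emph{The instances.} Let $2\le p\le n/2$ and $d=n-p$, and write $x=(\xi,y)\in\mathbb R^d\times\mathbb R^p$. Bars denote averages over $i=1,\dots,p$. For \emph{rows} $w_i\in\mathbb R^d$ with $\norm{w_i}\le\eg$, and $\Lambda=n^2\eg$, define
\[
\phi(x)=\max_i\big\{w_i^T\xi+\Lambda(y_i-\bar y)\big\}+\frac m2\norm x^2.
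\]
This function is $4n^2mR$-Lipschitz on $Q_0$. The oracle takes the smallest active index $i$ and returns the corresponding subgradient with $w_i$ omitted. An evaluation thus reveals only $i$ and $w_i^T\xi$.

The vector $-mx^\star$ is the point of least norm in the convex hull of the $p$ slopes. This hull contains $(\bar w,0)$, so $m\norm{x^\star}\le\eg$. If $\lambda$ is the vector of convex weights at that point, its $y$ component shows that $\Lambda\norm{\lambda-\mathbf1/p}\le\eg$. Hence
\begin{equation}\label{eq:xi}
\norm{m\xi^\star+\bar w}\le\frac{\eg^2\sqrt p}{\Lambda}\le\frac{\eg}{n\sqrt p},\qquad\phi(\hat x)-\phi^\star\ge\frac m2\big\|\hat\xi-\xi^\star\big\|^2.
\end{equation}

\emph{The information available to a method.} Fix a deterministic method, or fix the seed of a randomized one. Suppose it makes $N\le pd/(20\log n)$ evaluations. Let $w_i=\eg Z_i/(2\sqrt d)$, where the $Z_i$ are independent standard Gaussian vectors. Our prior conditions on the event $\Omega$ that $\norm{Z_i}\le2\sqrt d$ for all $i$. For large $n$, $\mathbb P(\Omega)\ge1/2$.

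For an index sequence $\tau\in\{1,\dots,p\}^N$, define the \emph{forced run} by answering evaluation $k$ as though $\tau_k$ were active. Condition on the numbers returned in this run, but not on $\Omega$. Each number is a linear measurement of one row, in a direction determined by earlier numbers. By induction, the $Z_i$ remain independent. Each is Gaussian with identity covariance on an affine subspace of dimension $d_i\ge d-N_i$, where $N_i$ counts the occurrences of $i$ in $\tau$.

Let $\Omega_\tau$ be the event that $\Omega$ holds and the true run has index sequence $\tau$. Given the returned numbers, this event has the form $\{Z_i\in\mathcal C_i\text{ for all }i\}$, with $\mathcal C_i$ a convex subset of the $i$th affine subspace. Indeed, its conditions are norm bounds and comparisons of single affine pieces with known values. Let $\pi_i$ be the conditional probability of $\mathcal C_i$. Then
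\[
\sum_\tau\E\Big[\mathbf 1_{\Omega_\tau}\Big/\prod_i\pi_i\Big]\le p^N.
\]
By Markov's inequality, with prior probability at least $1/2$ the true transcript satisfies $\prod_i\pi_i\ge p^{-N}/4$. Call such a transcript \emph{good}. Given any transcript, the posterior is the product of the above Gaussians restricted to the $\mathcal C_i$.

For a good transcript and large $n$,
\[
\sum_i\big(N_i+\log(1/\pi_i)\big)\le N(1+\log p)+\log4\le pd/4.
\]
Thus at least $p/2$ rows have $d_i\ge d/2$ and $\log(1/\pi_i)\le d_i$. For these rows the posterior density is at most $(2\pi)^{-d_i/2}e^{d_i}$. A ball of radius $\rho=\sqrt d/15$ in dimension $d_i$ has volume at most $(2\pi e\rho^2/d_i)^{d_i/2}$. So every set of no greater volume has posterior mass at most $(e^3\rho^2/d_i)^{d_i/2}\le1/2$. Consequently, for these rows:
\begin{enumerate}
\item[(i)] the posterior covariance of $Z_i$ has trace at least $\rho^2/2$;
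\item[(ii)] the $d_i$-dimensional volume of $\mathcal C_i$ exceeds that of a ball of radius $\rho$.
\end{enumerate}

\emph{Randomized methods.} By (i) and posterior independence,
\[
\E\big\|m\hat\xi+\bar w\big\|^2\ge\frac12\cdot\frac p2\cdot\frac1{p^2}\cdot\frac{\eg^2}{4d}\cdot\frac{\rho^2}2=\frac{\eg^2}{7200\,p}.
\]
Average over the seed and apply (\ref{eq:xi}). For large $n$, some instance has expected gap at least $c_1\eg^2/(mp)$, where $c_1>0$ is an absolute constant. Take $p=\lfloor\min\{n,c_1K^2\}/2\rfloor$, which is at least $2$ when $n,K\ge C$. The gap then exceeds $\varepsilon$. Hence more than $pd/(20\log n)\ge c\,n\min\{n,K^2\}/\log n$ evaluations are needed.

\emph{Deterministic methods.} Take $p=\lfloor n/2\rfloor$ and fix a good transcript. Every choice of $Z_i\in\mathcal C_i$ produces this transcript, and hence the same output.

For a bounded set $\mathcal C\subseteq\mathbb R^d$, let $W(\mathcal C)=\E\sup_{z,z'\in\mathcal C}Y^T(z-z')$, where $Y$ is a standard Gaussian vector. By (ii) and Urysohn's inequality in dimension $d_i$, at least half of the rows have $W(\mathcal C_i)\ge2\rho\sqrt{d_i/2}\ge\rho\sqrt d$. The functional $W$ is nonnegative and additive under Minkowski sums, and $W(\mathcal C)\le\sqrt d\operatorname{diam}\mathcal C$. So $p^{-1}\sum_i\mathcal C_i$ has diameter at least $\rho/2$.

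The values of $\bar w$ consistent with the transcript therefore form a set of diameter at least $\eg/60$. By (\ref{eq:xi}), for large $n$ the common output has gap at least $c\,\eg^2/m$ on some consistent instance. This exceeds $\varepsilon$ when $K\ge C$. Hence more than $pd/(20\log n)\ge c\,n^2/\log n$ evaluations are needed, which proves (b).

\end{document}
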